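# The query complexity of cross-entropy scores and certified entropy with Haar unitary access

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm makes $T$ controlled queries to a Haar-random $N$-dimensional unitary $U$ and its inverse, then outputs a label $Z$. Its linear cross-entropy score is $\mathbb E\,N|\langle Z|U|0\rangle|^2$. Honest sampling scores about 2. We prove that, for each fixed integer $k\ge1$, every fixed score strictly between $k$ and $k+1$ has query complexity $\Theta(N^{(2^{k-1}-1)/(2^k-1)})$. The optimal score is therefore a staircase with integer heights. If $\overline U$ and $U^{\mathsf T}$ are also available, the thresholds stay the same and the heights become Laguerre zeros: $2,\ 2+\sqrt2,\ 3+\sqrt3,\dots$. Between consecutive thresholds we identify all limiting laws of the output amplitude.

We also bound the entropy of a single output, given an observer who knows $U$ and is entangled with the algorithm. Without conjugate queries, and for $T\le N^{1/2-\delta}$, score $k+1$ forces conditional von Neumann entropy at least $(2^k-1)\ln(N/T^2)-O(1)$. The bound interpolates linearly between integer scores. On every step that the query budget can reach, it is attained up to an additive constant and an arbitrarily small loss in score. The main tool is a count of Hermite degrees whose weights may depend on the oracle and act on the observer.

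## 1 Introduction

A sample from a random quantum circuit is usually judged by its probability under the ideal output distribution. A device that holds the circuit need not sample honestly. It can run the circuit forwards and backwards to search for labels with large probability, or for labels that an accomplice can predict. The quantum supremacy Tsirelson problem asks how high such a device can score. Certified randomness asks how unpredictable a given score forces its output to be.

Following a question of Aaronson, Kretschmer [10] studied the first problem for a Haar-random unitary. He showed that exceeding 2 by a constant needs $\Omega(N^{1/4}/\log N)$ queries, and that $O(N^{1/3})$ suffice by collision finding [4]. Aaronson and Hung [1] connected high scores to entropy, including against entangled observers in an oracle model. More recently, Bhateja, Esmaili, and Mantri [2] proved tight lower bounds for passing the honest score, in Haar and Fourier-sampling models, and applied them to certified randomness. We claim no novelty for the first jump at $N^{1/3}$, or for the fact that nearly honest scores certify entropy.

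We determine all the later jumps, their heights, and the optimal entropy on each step. We also treat conjugate and transposed queries. These are available to anyone who has a gate description, and they are known to help in other problems [12]. Here they leave the optimal limiting score unchanged below $N^{1/3}$ queries and raise it on the next step.

Our starting point is the Fourier–Dirichlet adversary of [14], which proved the purified-access part of a conjecture on uniformity testing [5]. With Dirichlet parameter 1 and trivial garbage, its alternative prior is a Haar-random state. Its posterior identity then says that a label of degree $k$ has mean probability about $(k+1)/N$. This suggests asking how large one degree can become, and how small a set of labels can contain such a degree.

The difficulty in the second question is that the observer's candidate set may depend on all of $U$ and on a quantum system. We allow operator weights in the progress measure and require only that the weight of a label ignore that label's own amplitude. These weights commute with every query. A comparison inequality for polynomials then removes the remaining restriction.

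Tracking degrees in a purified oracle follows Zhandry's recording method [13]. The exponents $(2^{k-1}-1)/(2^k-1)$ are those of multicollision finding, determined by Liu and Zhandry [11]. Our algorithms adapt the nested lists of [8, 11].

All results concern black-box access to a Haar-random unitary. We do not determine the staircase for Fourier sampling or the optimal score for $T\ge\sqrt N$. The entropy theorem concerns one round with one output.

### 1.1 The model and the main results

Let $U$ be Haar-random on $\mathbb C^N$, and write
$$a_z=\sqrt N\,\langle z|U|0\rangle,\qquad z\in\{0,\dots,N-1\}.$$
*Standard access* permits controlled $U$ and $U^\dagger$. *Conjugate access* also permits controlled $\overline U$ and $U^{\mathsf T}$. Other operations are free and independent of $U$. We count queries in the worst case.

The algorithm outputs $L$ distinct labels, with $L=1$ unless stated otherwise. Let $Z$ be a uniformly chosen one of them. The *score* is $\mathbb E|a_Z|^2$. The initial state is independent of $U$ and may be entangled with a finite-dimensional system $E$, on which the algorithm does not act. We write $H(Z|U,E)$ for the average over $U$ of the conditional von Neumann entropy of $Z$ given $E$, in nats.

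Let $\nu$ be the standard complex Gaussian measure, so that $\int|a|^2d\nu=1$. For standard access, let $\mathcal P_k$ be the polynomials in $a$ of degree at most $k$. For conjugate access, let it be the polynomials in $a,\bar a$ of total degree at most $k$. Let $\mathcal S_k$ consist of the probability measures $\sum_i|P_i|^2\,d\nu$ with $P_i\in\mathcal P_k$. Define
$$\lambda_k=\max_{\mu\in\mathcal S_k}\int|a|^2d\mu,\qquad \gamma_k=\frac{2^{k-1}-1}{2^k-1},\qquad T_k(L)=N^{\gamma_k}L^{2^{k-1}/(2^k-1)}.$$
The exponents $\gamma_1,\gamma_2,\dots$ are $0,\frac13,\frac37,\frac7{15},\dots$ and increase to $\frac12$.

Section 2 shows that $\lambda_k=k+1$ for standard access. For conjugate access, $\lambda_k$ is the largest zero of the Laguerre polynomial $L^{(k\bmod2)}_{\lfloor k/2\rfloor+1}$. Theorems 1–3 hold in both models. Asymptotics refer to $N\to\infty$, and constants may depend on the parameters declared fixed.

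**Theorem 1.** *Fix $k\ge1$, $\delta>0$, and $s\in(\lambda_{k-1},\lambda_k)$. For $1\le L\le N^{2^{-k}-\delta}$, producing $L$ distinct labels with score at least $s$ has query complexity $\Theta(T_k(L))$. In particular, if*
$$T/N^{\gamma_k}\to\infty\quad\text{and}\quad T/N^{\gamma_{k+1}}\to0,\tag{1}$$
*the optimal single-output score is $\lambda_k+o(1)$.*

**Theorem 2.** *Fix $k\ge1$ and assume (1). The weak limit points of the law of $a_Z$, over all sequences of single-output $T$-query algorithms, are exactly the measures in $\mathcal S_k$.*

Theorem 2 covers other benchmarks as well. With standard access, averaging over the argument of $a$ shows that the limiting laws of $|a_Z|^2$ are the mixtures of $\mathrm{Gamma}(j+1,1)$ for $0\le j\le k$. For example, the optimal limiting probability of a heavy output, meaning $|a_Z|^2>\ln2$, is $\frac12\sum_{j=0}^k(\ln2)^j/j!$.

For the entropy bound, minimize over probability vectors $(\pi_0,\dots,\pi_k)$ and set
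$$h_k(s)=\min\Big\{\sum_j\pi_j(2^j-1):\ \sum_j\pi_j\lambda_j\ge\min\{s,\lambda_k\}\Big\}.$$
This function is nondecreasing and Lipschitz. For standard access it interpolates linearly between the points $(j+1,2^j-1)$, $0\le j\le k$.

**Theorem 3.** *Fix $k\ge1$ and $\delta>0$.*

*(a) If $1\le T\le N^{\gamma_{k+1}-\delta}$, every single-output algorithm with score $s$ satisfies*
$$H(Z|U,E)\ge h_k(s)\ln(N/T^2)-O(1).$$
*The constant depends only on $k$ and $\delta$.*

*(b) Fix $s\in[1,\lambda_k]$ and $\eta>0$. There is a constant $C$ such that, for large $N$ and $CN^{\gamma_k}\le T\le N^{\gamma_{k+1}}$, some $T$-query algorithm has score at least $s-\eta$ and*
$$H(Z)\le h_k(s)\ln(N/T^2)+C.$$

Part (a) applies to every budget $T\le N^{1/2-\Omega(1)}$, by taking $k$ large enough. Our last result follows the staircase when the number of steps grows with $N$.

**Theorem 4.** *With standard access and $1\le T\le\sqrt N/(\ln N)^4$, the optimal single-output score is*
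$$\log_2\frac{\ln N}{\ln(N/T^2)}+O(1),$$
*with an absolute constant.*

## 2 A Gaussian model for the oracle

Throughout, put $\ell=T/\sqrt N$ and $\Lambda=\ln(N/T^2)$. We purify the initial state and all intermediate measurements inside the algorithm's workspace $\mathcal A$.

Let $g=(g_z)$ have independent coordinates with law $\nu$. Set
$$\psi=\frac{g}{\|g\|},\qquad v=N^{-1/2}\sum_{z\ne0}g_z|z\rangle,\qquad K=|v\rangle\langle0|-|0\rangle\langle v|,\qquad R=e^{\pi K/2}.$$
The unitary $R$ rotates $|0\rangle$ towards $v/\|v\|$ through the angle $\pi\|v\|/2$. Hence
$$\Delta:=\|R|0\rangle-\psi\|\le\tfrac\pi2\big|\|v\|-1\big|+2|\psi_0|,\qquad \mathbb E\Delta^2=O(1/N).$$

Let $B$ send $R|0\rangle$ to $\psi$, acting as an element of $SU(2)$ on their span and as the identity elsewhere. Its two eigenvalues on that span are conjugate, so $\|B-I\|=\Delta$. Let $W$ be an independent Haar-random unitary fixing $|0\rangle$. Then $U=BRW$ is Haar-random, because its first column is uniform and its remaining columns are a uniform completion.

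Regard the final joint state as a unit vector
$$\Psi^{\rm true}\in L^2(g,W;\mathcal A\otimes E).$$
Let $\Psi$ be the final state when every occurrence of $U$ is replaced by $RW$. Replacing the queries one at a time gives
$$\|\Psi^{\rm true}-\Psi\|=O(\ell).\tag{2}$$

The modified algorithm alternates gates independent of $g$ with controlled evolutions generated by $\pm K$. With conjugate access, it may also use $\pm\overline K$. The total evolution time is $\pi T/2$. We have $K=\sum_zK_z$, where $K_0=0$ and
$$K_z=N^{-1/2}\big(g_z|z\rangle\langle0|-\bar g_z|0\rangle\langle z|\big)\qquad(z\ne0).\tag{3}$$

**Degrees.** The complex Hermite polynomials $e_{r,t}$, $r,t\ge0$, form an orthonormal basis of $L^2(\nu)$ [9]. They satisfy $e_{r,0}=a^r/\sqrt{r!}$ and
$$a\,e_{r,t}=\sqrt{r+1}\,e_{r+1,t}+\sqrt t\,e_{r,t-1},\qquad \bar a\,e_{r,t}=\sqrt{t+1}\,e_{r,t+1}+\sqrt r\,e_{r-1,t}.\tag{4}$$
Call $r+t$ the degree. The space $\mathcal P_k$ is spanned by the basis vectors of degree at most $k$, subject to $t=0$ for standard access.

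Let $D_{z,j}$ project onto degree $j$ in the variable $g_z$, and put $Q_{z,j}=\sum_{i\ge j}D_{z,i}$. By (4), multiplication by $g_z$ or $\bar g_z$ changes the degree by one. Its block from degree $j-1$ to degree $j$ has norm at most $\sqrt j$.

**The output coordinate.** Let $\Pi_z$ project onto the outcome $Z=z$. In the range of $\Pi_z$, move $g_z$ into a separate tensor factor. This identifies the joint space with
$$L^2(\nu)\otimes\mathcal H,\qquad \mathcal H=\bigoplus_zL^2(g_{-z},W;\Pi_z\mathcal A\otimes E),\tag{5}$$
where $g_{-z}$ omits coordinate $z$. A unit vector $\Phi$ in this space is an $\mathcal H$-valued function of one complex variable. The corresponding law of $g_Z$ is $\|\Phi(a)\|^2d\nu(a)$. It belongs to $\mathcal S_k$ whenever $\Phi\in\mathcal P_k\otimes\mathcal H$. We write $\Phi_{\ge j}$ for the part of degree at least $j$ in the first factor.

Outside an event of probability $O(N^{-3})$, we have $\max_z|g_z|^2\le4\ln N$ and $|N/\|g\|^2-1|\le N^{-1/3}$. Also $|a_z|^2\le N$ always. Consequently, for every unit vector $\Phi$,
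$$\text{score}=\int\min\{|a|^2,4\ln N\}\,\|\Phi(a)\|^2d\nu+O\big(\|\Psi^{\rm true}-\Phi\|\ln N+N^{-1/4}\big).\tag{6}$$

**The step heights.** The number $\lambda_k$ is the largest eigenvalue of multiplication by $|a|^2$, compressed to $\mathcal P_k$. This operator commutes with rotations of $a$. We can therefore choose a maximizer of the form $P=a^\alpha Q(|a|^2)$, with $\alpha+2\deg Q\le k$. For standard access $Q$ is constant, and the mean of $|a|^2$ is $\alpha+1$. Thus $\lambda_k=k+1$.

For conjugate access, multiplying $P$ by $a$ and renormalizing strictly increases the mean of $|a|^2$. So $\lambda_k$ is strictly increasing, and a maximizer has total degree $k$. Replacing a factor $a^2$ by $|a|^2$ preserves $|P|$, so we may take $\alpha=k\bmod2$. What remains is multiplication by $x$, compressed to polynomials of degree at most $\lfloor k/2\rfloor$ under the weight $x^\alpha e^{-x}$. This is the Laguerre Jacobi matrix, whose eigenvalues are the zeros of $L^{(\alpha)}_{\lfloor k/2\rfloor+1}$.

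## 3 The weighted degree bound

Let $\sigma$ be the reduced state of $E$. It is the same at all times and for all $(g,W)$. A *test* is a family of operators $0\le G_z(g,W)\le I$ on $E$. Its *size* is
$$\mathbb E\sum_z\operatorname{Tr}(G_z\sigma).$$
For a classical observer, a test describes a set of candidate outputs, and its size is the expected number of candidates. Call a test *blind* if each $G_z$ does not depend on $g_z$. It may depend arbitrarily on the other coordinates, and different $G_z$ need not commute.

**Lemma 1.** *For every blind test of size $m$ and every $j\ge1$,*
$$\sum_z\|G_z^{1/2}Q_{z,j}\Psi\|^2\le(40j\ell^2)^{1-2^{-j}}m^{2^{-j}}.\tag{7}$$
*With standard access, let $A_z$ project onto the span of the $e_{r,t}(g_z)$ with $t\ge1$. Then*
$$\sum_z\|A_z\Psi\|^2\le(\pi\ell/2)^2.\tag{8}$$

*Proof.* Let $\Psi_x$ be the state after evolution time $x\in[0,\pi T/2]$, and define
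$$c_j(x)=\sum_z\langle\Psi_x|G_zQ_{z,j}|\Psi_x\rangle.$$
Blindness makes $G_z$ commute with $Q_{z,j}$. We have $c_0(x)=m$, and $c_j(0)=0$ for $j\ge1$. The gates between the evolutions preserve every $c_j$.

Consider an evolution generated by $K$. A sign, a control, or the exchange of $g_z$ with $\bar g_z$ does not affect the estimates below.

The operator $G_z$ commutes with every $K_y$, since both are multiplication operators in $(g,W)$ and they act on different registers. For $y\ne z$, the projection $Q_{z,j}$ also commutes with $K_y$. Since $K_y$ is anti-Hermitian, these terms contribute nothing to the derivative of the $z$-th summand. For the same reason, $K_z$ contributes only through its block between degrees $j-1$ and $j$. Thus
$$c_j'(x)=2\operatorname{Re}\sum_z\langle\alpha_z|K_z|\beta_z\rangle,\qquad \alpha_z=G_z^{1/2}D_{z,j}\Psi_x,\quad \beta_z=G_z^{1/2}D_{z,j-1}\Psi_x.$$

Let $P_z$ project the query register onto $|z\rangle$. It commutes with the contractions defining $\alpha_z$ and $\beta_z$, so
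$$\sum_z\|P_z\alpha_z\|^2\le\sum_z\|P_z\Psi_x\|^2=1,\qquad \sum_z\|P_z\beta_z\|^2\le1.$$
Both $\sum_z\|\alpha_z\|^2$ and $\sum_z\|\beta_z\|^2$ are at most $c_{j-1}(x)$. By (3), (4), and Cauchy–Schwarz,
$$|c_j'(x)|\le2\sqrt{j/N}\sum_z\big(\|P_z\alpha_z\|\,\|\beta_z\|+\|\alpha_z\|\,\|P_z\beta_z\|\big)\le4\sqrt{j\,c_{j-1}(x)/N}.$$
Integration gives
$$\max_xc_j(x)\le\big(4\pi^2j\ell^2\max_xc_{j-1}(x)\big)^{1/2}.$$
Since $4\pi^2<40$, induction on $j$ proves (7).

For (8), put $b(x)=\sum_z\|A_z\Psi_x\|^2$. Multiplication by $g_z$ preserves the subspace $t=0$. Multiplication by $\bar g_z$ maps that subspace into its complement with norm one. Only the second term in (3) contributes to the derivative, and
$$|b'(x)|\le2N^{-1/2}\sum_z\|A_z\Psi_x\|\,\|P_z\Psi_x\|\le2\sqrt{b(x)/N}.$$
As $b(0)=0$, we obtain $\sqrt{b(x)}\le x/\sqrt N$. $\square$

Choosing one of $L$ distinct outputs selects any given label with probability at most $1/L$, and this choice commutes with the degree projections. Applying (7) with $G_z=I$ and $m=N$ gives
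$$\|\Psi_{\ge j}\|^2\le\frac1L(40j\ell^2)^{1-2^{-j}}N^{2^{-j}}\le40j\left(\frac{T}{T_j(L)}\right)^{2-2^{1-j}}.\tag{9}$$

**Lemma 2.** *Fix $J\ge1$ and $\delta>0$, and suppose $T\le N^{\gamma_{J+1}-\delta}$. There is $c=c(J,\delta)>0$ such that, for large $N$, some unit vector $\Phi\in\mathcal P_J\otimes\mathcal H$ is within $N^{-c}$ of both $\Psi$ and $\Psi^{\rm true}$, and*
$$\Big|\text{score}-\int|a|^2\|\Phi(a)\|^2d\nu\Big|\le N^{-c}.$$

*Proof.* Project $\Psi$ onto $\mathcal P_J\otimes\mathcal H$ and normalize. The discarded part is polynomially small by (9) with $j=J+1$, together with (8) in the standard model. Equation (2) gives the comparison with $\Psi^{\rm true}$.

For such a unit vector, $\|\Phi(a)\|^2\le w(a)$, where $w$ is the sum of $|e_{r,t}|^2$ over the Hermite basis of $\mathcal P_J$. Removing the truncation in (6) therefore changes the integral by $O(1/N)$. $\square$

## 4 Completing the lower bounds

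*Proof of the lower bound in Theorem 1.* Suppose $T\le bT_k(L)$, with $0<b\le1$. The assumption on $L$ gives $T\le N^{1/2-\delta/2}$, so Lemma 2 applies with some fixed $J\ge k$. By (9),
$$\|\Phi_{\ge k}\|^2=O(b)+o(1).$$
The quadratic form of $|a|^2$ is bounded by $\lambda_J$ on $\mathcal P_J$, and by $\lambda_{k-1}$ on $\mathcal P_{k-1}$. The score is thus at most $\lambda_{k-1}+O(\sqrt b)+o(1)$. This is less than $s$ for a small enough constant $b$. $\square$

*Proof that every limit point in Theorem 2 lies in $\mathcal S_k$.* By (1), (2), (8), and (9), the vector $\Psi^{\rm true}$ is within $o(1)$ of a unit vector in $\mathcal P_k\otimes\mathcal H$. So the law of $g_Z$ is within $o(1)$ of $\mathcal S_k$ in total variation. The set $\mathcal S_k$ is compact, being a continuous image of the density matrices on $\mathcal P_k$. Finally, $a_Z=g_Z\sqrt N/\|g\|$, and the scaling factor tends to one in probability. $\square$

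*Proof of the upper bound on the score in Theorem 4.* Take $J=\lceil\log_2(4\ln N/\Lambda)\rceil$. Then $2\le J=O(\ln\ln N)$ and $N^{2^{-J}}\le\ell^{-1/2}$. For large $N$, the first inequality in (9) gives
$$\|\Psi_{\ge J}\|^2\le(40J\ell^2)^{3/4}\ell^{-1/2}=O(J\ell).$$
Together with (2) and (8), this places $\Psi^{\rm true}$ within $O(\sqrt{J\ell})=o(1/\ln N)$ of a unit vector in $\mathcal P_{J-1}\otimes\mathcal H$. By (6), the score is at most $J+o(1)$. $\square$

We turn to entropy. Assume the hypotheses of Theorem 3(a), and take $\Phi$ and $c$ from Lemma 2 with $J=k$. We may assume that $N$ is large, since bounded $N$ is absorbed by the additive constant.

Let $\rho_z(g,W)$ be the subnormalized state of $E$ when the true algorithm outputs $z$. Thus $\sum_z\rho_z=\sigma$. Define
$$\tau(m)=\sup\Big\{\mathbb E\sum_z\operatorname{Tr}(G_z\rho_z):\ G\text{ is a test of size at most }m\Big\}.$$
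The tests here need not be blind. The function $\tau$ is nondecreasing, and $\tau(m)=1$ for $m\ge N$.

**Lemma 3.** *For $0\le u\le\Lambda$, put $m_j(u)=\exp\big((2^j-1)\Lambda-2^{j-1}u\big)$ and $\epsilon=e^{-u/2}+N^{-c}$. Then*
$$\sum_{j=1}^k2^{j-1}\big(1-\tau(m_j(u))\big)\ge h_k(s)-O(\epsilon^{1/6}).$$

*Proof.* For each $1\le j\le k$, choose any test of size at most $m_j(u)$. Under (5), the operator $\sum_z\Pi_zG_z$ for this test becomes a function $G_j(a)$ with values in the positive contractions on $\mathcal H$. Let
$$\overline G_j=\int G_j(a)\,d\nu(a).$$
This average comes from a blind test of the same size. Since $\ell^2=e^{-\Lambda}$, equation (7) and Lemma 2 give
$$\|\overline G_j^{1/2}\Phi_{\ge j}\|^2=O(\epsilon).\tag{10}$$

*Nesting the tests.* Put $\theta=\epsilon^{2/3}$, and define
$$Y_j=\sum_{i=1}^j\overline G_i,\qquad F_j=Y_j(Y_j+\theta)^{-1}\quad(1\le j\le k),\qquad F_0=0,\quad F_{k+1}=I.$$
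The function $y/(y+\theta)$ is operator monotone. Hence the operators $M_j=F_{j+1}-F_j$, $0\le j\le k$, are positive and sum to $I$. Set $\pi_j=\langle\Phi|M_j|\Phi\rangle$.

All these operators act on $\mathcal H$, so they commute with the degree projections and with $|a|^2$. For $j<k$ we have $M_j\le Y_{j+1}/\theta$. By (10),
$$\|M_j^{1/2}\Phi_{\ge j+1}\|^2=O(\epsilon/\theta).$$
Thus $M_j^{1/2}\Phi$ is within $O(\epsilon^{1/6})$ of $\mathcal P_j\otimes\mathcal H$. For $j=k$ it lies in that space. Summing the quadratic form of $|a|^2$ over these vectors gives
$$s\le\sum_{j=0}^k\pi_j\lambda_j+O(\epsilon^{1/6}).\tag{11}$$

*Removing blindness.* Expand $\xi=(I-F_j)\Phi=\sum_ie_i(a)\xi_i$ in the Hermite basis of $\mathcal P_k$. Put $w(a)=\sum_i|e_i(a)|^2$ and $X(a)=\sum_i\langle\xi_i|G_j(a)|\xi_i\rangle$, so that $0\le X\le1$. Two applications of Cauchy–Schwarz yield
$$\|G_j^{1/2}\xi\|^2\le\int wX\,d\nu\le\|w\|_{L^2(\nu)}\Big(\int X\,d\nu\Big)^{1/2}=\|w\|_{L^2(\nu)}\,\|\overline G_j^{1/2}\xi\|.$$
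Moreover,
$$(I-F_j)\overline G_j(I-F_j)\le\theta^2Y_j(Y_j+\theta)^{-2}\le\theta/4.$$
It follows that $\|G_j^{1/2}\xi\|=O(\theta^{1/4})=O(\epsilon^{1/6})$. Therefore
$$\|G_j^{1/2}\Phi\|^2\le\|F_j\Phi\|^2+O(\epsilon^{1/6})\le\sum_{i<j}\pi_i+O(\epsilon^{1/6}).$$
The same bound holds for the true acceptance probability $t_j=\|G_j^{1/2}\Psi^{\rm true}\|^2$. Consequently,
$$\sum_{j=1}^k2^{j-1}(1-t_j)\ge\sum_{i=0}^k\pi_i(2^i-1)-O(\epsilon^{1/6})\ge h_k(s)-O(\epsilon^{1/6}).$$
The last step uses (11) and the fact that $h_k$ is nondecreasing and Lipschitz. Optimizing the $k$ tests proves the lemma. $\square$

*Proof of Theorem 3(a).* We use Frenkel's integral formula [6], in the form given by Hirche and Tomamichel [7]. For finite-dimensional density operators $\rho,\omega$,
$$D(\rho\|\omega)=\int_1^\infty\left(\frac{\operatorname{Tr}(\rho-t\omega)_+}{t}+\frac{\operatorname{Tr}(\omega-t\rho)_+}{t^2}\right)dt,$$
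where the subscript denotes the positive part.

Apply this to $\rho=\sum_z|z\rangle\langle z|\otimes\rho_z$ and $\omega=(I/N)\otimes\sigma$. The left side is $\ln N-H(Z|E)$, and the second term integrates to at most 1. With $m=N/t$, the first numerator is $\sum_z\operatorname{Tr}(\rho_z-\sigma/m)_+$. It vanishes for $m\le1$, because $\rho_z\le\sigma$.

The projections $G_z$ onto these positive parts satisfy
$$\sum_z\operatorname{Tr}(G_z\sigma)\le m\sum_z\operatorname{Tr}(G_z\rho_z)\le m.$$
So the average of the first numerator is at most $\tau(m)$. We conclude that
$$H(Z|U,E)\ge\int_1^N(1-\tau(m))\frac{dm}m-1=\int_1^\infty(1-\tau(m))\frac{dm}m-1.$$

As $u$ ranges over $[0,\Lambda]$, the numbers $m_1(u),\dots,m_k(u)$ sweep out consecutive intervals starting at 1. On the $j$-th interval, $|dm/m|=2^{j-1}du$. Lemma 3 now gives
$$H(Z|U,E)\ge\int_0^\Lambda\Big(h_k(s)-O\big(e^{-u/12}+N^{-c/6}\big)\Big)du-1=h_k(s)\Lambda-O(1).\qquad\square$$

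## 5 Matching algorithms

We use amplitude amplification with unknown success probability [3]. Given a state preparation, its inverse, and a projection accepting the state with probability $p>0$, it produces exactly the normalized projected state. Its expected number of calls is $O(p^{-1/2})$, and its output is independent of its running time.

**Lemma 4.** *Fix $k\ge1$, $\mu\in\mathcal S_k$, and $\eta>0$. There is a constant $C$ with the following property. Suppose $\ell=T/\sqrt N\to0$ and*
$$m:=C\ell^2(L/\ell^2)^{2^k}\le N.$$
*Then a $T$-query algorithm outputs $L$ distinct labels from a fixed set of at most $m$ labels. The law of $a_Z$ is within $\eta+o(1)$, in total variation, of a law that converges weakly to $\mu$.*

*Proof.* Let $\mathbf w(a)=(1,a)$ for standard access and $\mathbf w(a)=(1,a,\bar a)$ for conjugate access. Let $\kappa$ be the number of coordinates, and put $q(a)=\|\mathbf w(a)\|^2\ge1$. At most two controlled queries prepare
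$$|\chi\rangle=(\kappa N)^{-1/2}\sum_z|z\rangle\otimes\mathbf w(a_z).$$
Indeed, its branches are the uniform superposition, $U|0\rangle$, and possibly $\overline U|0\rangle$.

A *draw* from a known list of $n$ labels projects $|\chi\rangle$ onto that list and measures the label. Since $q\ge1$, its expected cost is $O(\sqrt{N/n})$. It returns $z$ with probability proportional to $q(a_z)$, together with a tag register in the state $\mathbf w(a_z)/\sqrt{q(a_z)}$.

Write $d\mu=p\,d\nu$, where $p=\sum_i|P_i|^2$. Each $P_i$ is a linear functional of $\mathbf w(a)^{\otimes k}$. So, for some constant $\vartheta>0$, a fixed measurement on $k$ tags of the same label accepts with probability $\vartheta p(a)/q(a)^k$.

For a large constant $b$, set
$$n_k=\lceil bL\rceil,\qquad n_{j-1}=\lceil(bn_j/\ell)^2\rceil\quad(1\le j\le k).$$
Then $n_0\le m$ for a suitable $C$. The algorithm is as follows.

1. Let list 0 be a fixed set of $n_0$ labels.
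2. For $j=1,\dots,k$, form list $j$ by $n_j$ draws from list $j-1$, retaining all tags.
3. Measure the $k$ tags of each label in list $k$, and output the first $L$ accepted labels.

The algorithm outputs $L$ fixed labels from list 0 instead if a list contains a repetition, if too few labels are accepted, or if it would exceed $T$ queries. Its expected cost without the cutoff is
$$O\Big(\sum_jn_j\sqrt{N/n_{j-1}}\Big)=O(T/b).$$
So the cutoff occurs with probability $O(1/b)$.

Let $\nu_j$ be the probability measure proportional to $q^j\,d\nu$. We claim that, for $j<k$ and every continuous $\varphi$ of polynomial growth, the average of $\varphi(a_z)$ over list $j$ converges in probability to $\int\varphi\,d\nu_j$. Note that $n_j\to\infty$ for $j<k$.

For $j=0$, this follows from the law of large numbers and $a_z=g_z\sqrt N/\|g\|$. Suppose it holds for $j-1$. Given $U$ and list $j-1$, the next draws are independent. The conditional mean of $\varphi$ is the ratio of the list averages of $q\varphi$ and $q$, which tends to $\int\varphi\,d\nu_j$. The conditional variance is bounded in probability, so Chebyshev's inequality proves the claim for $j$.

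At every stage $j\le k$, the conditional probability of a repetition is at most $n_j^2/n_{j-1}\le\ell^2/b^2$ times the average of $q^2$ over list $j-1$. Repetitions therefore have probability $o(1)$.

Apart from repetitions, the last stage consists of conditionally independent trials. By the claim for $j=k-1$, their acceptance probability tends to $\vartheta/\int q^kd\nu>0$, and the law of an accepted amplitude tends to $\mu$. Chebyshev's inequality bounds the probability of fewer than $L$ acceptances by $O(1/b)+o(1)$. Taking $b$ large proves the lemma. $\square$

The function $|a|^2$ is the increasing limit of its bounded truncations. Hence, if $\mu$ attains $\lambda_k$ and $\eta$ is small, Lemma 4 achieves any prescribed score below $\lambda_k$ for large $N$.

*Completion of Theorems 1 and 2.* The condition $m\le N$ holds when $T$ is at least a sufficiently large constant times $T_k(L)$. The hypotheses of both theorems ensure $\ell\to0$. This gives the upper bound in Theorem 1. Under (1), Lemma 4 applies for every fixed $\eta$. Letting $\eta$ decrease sufficiently slowly realizes any $\mu\in\mathcal S_k$ as a weak limit. $\square$

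*Proof of Theorem 3(b).* Choose $\pi$ attaining $h_k(s)$, and sample $j$ from $\pi$. If $j=0$, output a fixed label, which has score $\lambda_0=1$. Otherwise, apply Lemma 4 at level $j$ with $L=1$ to obtain score at least $\lambda_j-\eta$. This is possible because $T\ge CN^{\gamma_k}$.

Given $j$, the output lies in a fixed set of size $O(e^{(2^j-1)\Lambda})$. Therefore
$$H(Z)\le\ln(k+1)+\sum_j\pi_j(2^j-1)\Lambda+O(1)=h_k(s)\Lambda+O(1).\qquad\square$$

For a growing number of stages, we replace the limiting argument by an exact Dirichlet calculation.

*Completion of Theorem 4.* Put $k=\lfloor\log_2(\ln N/\Lambda)\rfloor-2$. If $k<1$ or $N$ is bounded, a fixed output suffices. Otherwise set
$$M=\lceil\ell^{-4}\rceil\le e^{3\Lambda},\qquad n_j=M^{2^{k-j}-1}.$$
Then $n_k=1$, $n_{j-1}=Mn_j^2$, and $n_0\le N^{3/4}$. Form nested lists as in Lemma 4, but draw from $U|0\rangle$ and use no tags. Output the label in list $k$. Stop with a fixed output if any list has a repetition.

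The vector $(|\langle z|U|0\rangle|^2)_z$ has law $\mathrm{Dir}(1,\dots,1)$. For a Dirichlet vector, the mass of a subset is independent of the normalized weights inside it, and those weights are again Dirichlet. A draw raises the posterior parameter of its label by one.

Let $p_j$ be the total probability of list $j$, and condition on the labels drawn through stage $j$, with no repetitions. By induction, the normalized weights on list $j$ have law $\mathrm{Dir}(j+1,\dots,j+1)$. They are independent of the variables
$$p_0\sim\mathrm{Beta}(n_0,N-n_0),\qquad \frac{p_i}{p_{i-1}}\sim\mathrm{Beta}\big((i+1)n_i,\ i(n_{i-1}-n_i)\big)\quad(1\le i\le j),$$
which are also mutually independent.

Two draws at stage $j$ coincide with probability $(j+1)/(jn_{j-1}+1)\le2/n_{j-1}$. So the total probability of a repetition is at most $k/M$. In the absence of repetitions, the Beta means give
$$\mathbb E[Np_j]=(j+1)n_j\prod_{i=1}^j\Big(1+\frac{n_i}{in_{i-1}}\Big)^{-1}=(j+1)n_j\big(1-O(k/M)\big).$$
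At $j=k$, this is a score of $k+1-o(1)$.

A $\mathrm{Beta}(\alpha,\beta)$ variable $X$ with $\alpha>1$ satisfies $\mathbb E[1/X]\le(1-1/\alpha)^{-1}/\mathbb EX$. Before the last stage, all the first parameters above are at least $M$. Hence $\mathbb E[1/p_j]=O(N/n_j)$ for $j<k$, with an absolute constant. The expected number of queries is
$$O\Big(\sum_{j=1}^kn_j\sqrt{N/n_{j-1}}\Big)=O(k\sqrt{N/M})=O(k\ell T).$$
Stopping after $T$ queries therefore affects an event of probability $O(k\ell)$. By the amplitude bounds preceding (6), this costs $O(k\ell\ln N)+o(1)=o(1)$ in score. The score remains at least $k+1-o(1)$, as required. $\square$
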